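\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Mb}{\bar{\mathcal M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Nejati and Zamani that a quadratic function is a stochastic storage function from a finite Markov decision process to a continuous-time stochastic affine system. As in the original argument, the input is an unconstrained feedback that continuously measures the state and the internal input. Only one of the three original assumptions is needed, namely stabilizability together with two matching conditions. We delete two terms from the original feedback, solve the error equation, and apply the triangle inequality in mean square. The supply rate can then be taken to be zero, so well-posed networks of such systems need no dissipativity inequality. We also include the standard proof of the accompanying compositionality theorem. Finally, we show that the constants displayed after the original theorem fail in general, give valid ones, and recover the displayed ones when the storage function compares the two states directly ($P=I$).
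\end{abstract}

\title[Storage Functions for Stochastic Affine Systems: A Short Proof]{Storage Functions for Finite MDPs of Continuous-Time Stochastic Affine Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} A controller designed on a finite Markov decision process (MDP) can be used on a continuous-time stochastic system once the outputs of the two are known to stay close. For a large network, one wants to certify this one subsystem at a time. Nejati and Zamani~\cite{NZ20} do so with two theorems. Their Theorem~4.3 says that, under a dissipativity condition on the interconnection, a weighted sum of \emph{stochastic storage functions} of the subsystems is a \emph{stochastic simulation function} of the network. Their Theorem~5.5 constructs the storage functions for a class of affine systems.

The first theorem is proved by adding inequalities. The analytic work lies in the second. Its proof passes through a concave modulus of continuity, Dynkin's formula, the inequalities of Young and Gronwall, a block matrix inequality, and Jensen's inequality with three splitting parameters. Our aim is to replace this chain by one identity and one estimate.

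\smallskip
{\bf Related Literature.} For \emph{deterministic} linear systems, interfaces built from a feedback on $x-P\hat x$ and a feedforward term are due to Girard and Pappas~\cite{GP09}. They measure the error by the square root of a quadratic form, as do Rungger and Zamani~\cite{RZ15}, and we borrow this idea. Summing storage functions under a matrix inequality is classical in dissipativity theory~\cite{AMP16}. It is applied to abstractions by Zamani and Arcak~\cite{ZA16}.

For \emph{stochastic} systems, simulation functions are developed in~\cite{JP09}, and finite abstractions in a moment metric in~\cite{ZMMAL14}. The dissipativity approach to finite MDPs of discrete-time systems appears in~\cite{LSZ18}. A survey is given in~\cite{LSAZ22}.

\smallskip
{\bf Contributions.} We prove \cite[Theorem~5.5]{NZ20} from stabilizability of $(A,B)$ and the matching conditions $\im AP\subseteq\im B$ and $\im D\subseteq\im B$. As in~\cite{NZ20}, the input is unconstrained and may depend on the current state and internal input. The key observation is that the interface of~\cite{NZ20} already cancels the internal input, but then adds two sampled error terms. The block matrix inequality is there to absorb those terms, and we leave them out. The error at the next sampling time is then an explicit sum of four vectors, and the triangle inequality bounds it. The jump of the abstract state is one of the four, so the modulus of continuity is not needed either.

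The proof gives the zero supply rate, and also every supply rate allowed in~\cite{NZ20}. Our constants differ from those displayed after the original theorem. Some difference is unavoidable, since Section~\ref{sec:case} contains a counterexample to the displayed ones. Proposition~\ref{prop} recovers them under the original assumptions when $P=I$. For completeness we also prove \cite[Theorem~4.3]{NZ20}, by the known summation argument.

\smallskip
{\bf Recent Works.} A small-gain counterpart of~\cite{NZ20} for stochastic hybrid systems is given in~\cite{NSZ21}. More recently, simulation functions for partially observed stochastic systems are constructed in~\cite{STP26}, and compositional bisimilar abstractions of discrete-time stochastic systems in~\cite{SBSJS26}. These works treat different settings. We know of no proof of \cite[Theorem~5.5]{NZ20} shorter than the original, and we compare with that one.

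\section{Notations and Model Classes}

\subsection{Notations}
We work on a probability space with a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. The Euclidean norm is $\|\cdot\|$, and $[x_1;\dots;x_N]$ is a stacked column vector. The class $\mathcal K_\infty$ consists of the increasing bijections of $\R_{\ge0}$. We fix a sampling time $\tau>0$ and write $\EE_k$ for expectation conditional on $\mathcal F_{k\tau}$.

\subsection{Continuous-Time Stochastic Control Systems}
A system $\Sigma$ has a state set $X\subseteq\R^n$, an external input set $U\subseteq\R^m$, an internal input set $W\subseteq\R^p$, and dynamics
\[
\dd\xi(t)=f(\xi(t),\nu(t),w(t))\,\dd t+\sigma(\xi(t))\,\dd\WW_t .
\]
Here $f$ and $\sigma$ are globally Lipschitz, $\WW$ is an $(\mathcal F_t)$-Brownian motion, and the inputs are progressively measurable. The external output is $h_1(\xi)$ and the internal output is $h_2(\xi)\in Y_2$.

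\subsection{Finite Abstractions}
An abstraction $\widehat\Sigma$ is a discrete-time system
\[
\hat\xi(k+1)=\hat f(\hat\xi(k),\hat\nu(k),\hat w(k),\varsigma(k))
\]
with corresponding sets $\hat X,\hat U,\hat W,\hat Y_2$ and output maps $\hat h_1,\hat h_2$. It is a finite MDP when these sets are finite. The state and inputs at step $k$ are $\mathcal F_{k\tau}$-measurable. The noises $\varsigma(k)$ are i.i.d., and $\varsigma(k)$ is independent of the sigma-algebra generated by $\mathcal F_{k\tau}$ and $\WW$. When discussing step $k$, we abbreviate
\[
x=\xi(k\tau),\qquad \xi^+=\xi((k+1)\tau),\qquad \hat x=\hat\xi(k),\qquad \hat\xi^+=\hat\xi(k+1),
\]
and we write $w,\hat w,\hat\nu$ for $w(k\tau),\hat w(k),\hat\nu(k)$.

\section{Stochastic Storage and Simulation Functions}

We recall the two notions of~\cite{NZ20}. An \emph{interface} is a rule that selects $\nu(t)$ on $[k\tau,(k+1)\tau)$ from the data $x,\hat x,\hat\nu,w,\hat w$ and the current values $\xi(t),w(t)$.

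\begin{definition}\label{def:storage}
A nonnegative function $S$ is a \emph{stochastic storage function} (SStF) from $\widehat\Sigma$ to $\Sigma$ if there are $\alpha,\rho_{\rm ext}\in\mathcal K_\infty$, $\kappa\in(0,1)$, $\psi>0$, a symmetric matrix $\bar X$, and an interface such that
\begin{align}
\alpha(\|h_1(x)-\hat h_1(\hat x)\|)&\le S(x,\hat x),\label{eq:lower}\\
\EE_k S(\xi^+,\hat\xi^+)&\le\kappa S(x,\hat x)+\rho_{\rm ext}(\|\hat\nu\|)+\psi+\mathsf s\label{eq:decay}
\end{align}
for all $k$, all $x\in X$, $\hat x\in\hat X$, $\hat\nu\in\hat U$, and all internal inputs of the two systems. The \emph{supply rate} $\mathsf s$ is
\[
\mathsf s=\begin{bmatrix}w-\hat w\\h_2(x)-\hat h_2(\hat x)\end{bmatrix}^T\bar X
\begin{bmatrix}w-\hat w\\h_2(x)-\hat h_2(\hat x)\end{bmatrix},\qquad
\bar X=\begin{bmatrix}\bar X^{11}&\bar X^{12}\\\bar X^{21}&\bar X^{22}\end{bmatrix}.
\]
\end{definition}

\begin{remark}
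In~\cite{NZ20} the choice of input is written as ``$\exists\,\nu(k\tau)$'', and it is implemented by the continuous feedback~\eqref{eq:old} below, which reads $\xi(t)$ and $w(t)$. Definition~\ref{def:storage} spells out that meaning. Closed loops are understood to have solutions, which is automatic for the affine ones constructed here. Whenever a formula below gives $\psi=0$, any positive $\psi$ may be used.
\end{remark}

\begin{definition}
For systems without internal signals, a nonnegative function $V$ is a \emph{stochastic simulation function} (SSF) from $\widehat\Sigma$ to $\Sigma$ if it satisfies Definition~\ref{def:storage} with the term $\mathsf s$ omitted.
\end{definition}

An SSF bounds the probability that the sampled outputs separate within a finite horizon; see \cite[Theorem~3.3]{LSMZ17}. We do not use that result.

\section{Compositional Abstractions for Interconnected Systems}

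\subsection{Interconnected Stochastic Control Systems}

\begin{definition}
Let $\Sigma_1,\dots,\Sigma_N$ be systems, and let $M$ be a matrix with $M\prod_iY_{2i}\subseteq\prod_iW_i$. The interconnection $\mathcal I(\Sigma_1,\dots,\Sigma_N)$ is obtained by stacking the states, external inputs and external outputs, and imposing
\[
[w_1;\dots;w_N]=M[h_{21}(x_1);\dots;h_{2N}(x_N)]
\]
at all times. Abstractions are interconnected in the same way by a matrix $\hat M$.
\end{definition}

\begin{remark}
The inclusion only makes the interconnection well posed. Its analogue for the abstractions is the last condition in~\eqref{eq:match}.
\end{remark}

\subsection{Compositional Abstractions of Interconnected Systems}

\begin{theorem}[{\cite[Theorem~4.3]{NZ20}}]\label{thm:comp}
For $i=1,\dots,N$, let $S_i$ be an SStF from $\widehat\Sigma_i$ to $\Sigma_i$ with matrix $\bar X_i$, and let $\mu_i>0$. Let $\bar X_{cmp}$ be the $2\times2$ block matrix whose $(j,l)$ block is $\diag(\mu_1\bar X_1^{jl},\dots,\mu_N\bar X_N^{jl})$. Suppose that
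\begin{gather}
\begin{bmatrix}M\\I\end{bmatrix}^T\bar X_{cmp}\begin{bmatrix}M\\I\end{bmatrix}\preceq0,\label{eq:net}\\
\hat M=M,\qquad \hat M\prod_i\hat Y_{2i}\subseteq\prod_i\hat W_i.\label{eq:match}
\end{gather}
Then $V(x,\hat x)=\sum_i\mu_iS_i(x_i,\hat x_i)$ is an SSF from $\mathcal I(\widehat\Sigma_1,\dots,\widehat\Sigma_N)$ to $\mathcal I(\Sigma_1,\dots,\Sigma_N)$.
\end{theorem}

The proofs of this and the later results are in the Appendix.

\section{Construction of Stochastic Storage Functions for a Class of Systems}

The systems considered in~\cite{NZ20} are
\begin{equation}\label{eq:sys}
\dd\xi=(A\xi+B\nu+Dw+\bb)\,\dd t+G\,\dd\WW_t,\qquad h_j(x)=C_jx\quad(j=1,2),
\end{equation}
with $\bb,G\in\R^n$. We take $U=\R^m$, as the proof in~\cite{NZ20} implicitly does. The abstraction is
\begin{equation}\label{eq:abs}
\hat\xi^+=\Pi\big(\hat x+\hat\nu+\tilde D\hat w+\tilde R\varsigma(k)\big),\qquad \hat h_j(\hat x)=C_jP\hat x\quad(j=1,2).
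\end{equation}
Here $P$ is square, $\tilde D$ and $\tilde R$ are arbitrary, $\EE[\varsigma(k)\varsigma(k)^T]=I$, and the quantizer $\Pi$ moves its argument by at most $\delta$. By the triangle inequality,
\begin{equation}\label{eq:jump}
\big(\EE_k\|\hat\xi^+-\hat x\|^2\big)^{1/2}\le\|\hat\nu\|+d,\qquad
d:=\delta+\sup_{\hat w\in\hat W}\|\tilde D\hat w\|+\sqrt{\Tr(\tilde R^T\tilde R)}.
\end{equation}
For a matrix $\Mb\succ0$, the candidate storage function is
\begin{equation}\label{eq:S}
S(x,\hat x)=|x-P\hat x|^2,\qquad\text{where}\quad |v|:=(v^T\Mb v)^{1/2}.
\end{equation}
It is defined for all $x\in\R^n$. We list the three assumptions of~\cite{NZ20} under their original numbers, although only the second is needed to make $S$ an SStF.

\begin{assumption}\label{as:gamma}
Some concave $\gamma\in\mathcal K_\infty$ satisfies $S(x,x')-S(x,x'')\le\gamma(\|x'-x''\|)$ for all $x,x',x''\in X$.
\end{assumption}

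\begin{assumption}\label{as:stab}
There are $\tilde\kappa>0$ and matrices $K,Q,H$ with
\begin{gather}
(A+BK)^T\Mb+\Mb(A+BK)\preceq-\tilde\kappa\Mb,\label{eq:lyap}\\
BQ=AP,\qquad BH=D.\label{eq:matching}
\end{gather}
\end{assumption}

\begin{assumption}\label{as:lmi}
There are $\pi>0$, $\bar\kappa\in(0,1-e^{-\tilde\kappa\tau})$ and a symmetric $\bar X$ with
\begin{equation}\label{eq:lmi}
\pi\tau e^{-\tilde\kappa\tau}\begin{bmatrix}B^T\Mb B&0\\0&D^T\Mb D\end{bmatrix}\preceq
\begin{bmatrix}\bar\kappa\Mb+C_2^T\bar X^{22}C_2&C_2^T\bar X^{21}\\\bar X^{12}C_2&\bar X^{11}\end{bmatrix}.
\end{equation}
\end{assumption}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses the abstract dynamics only through the inequality in~\eqref{eq:jump}. For finite $\hat X$, that inequality also holds with $d$ equal to the diameter of $\hat X$, whatever the noise and however transitions leaving the grid are treated. The proof also covers the unquantized abstraction ($\delta=0$), provided $d<\infty$.
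\end{remark}

Choose $a,\ell>0$ with $a\|C_1v\|^2\le|v|^2$ and $|Pv|\le\ell\|v\|$ for all $v$. If $C_1\ne0$, the value $a=\lambda_{\min}(\Mb)/\lambda_{\max}(C_1^TC_1)$ of~\cite{NZ20} will do. Put
\[
\theta=e^{-\tilde\kappa\tau/2},\qquad
c=\frac{2(1-\theta)}{\tilde\kappa}\,|\bb|+\sqrt{\frac{1-\theta^2}{\tilde\kappa}}\;|G|.
\]
The following result contains \cite[Theorem~5.5]{NZ20}, which asserts that $S$ is an SStF when all three assumptions hold.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be given by~\eqref{eq:sys} with $U=\R^m$, let $\widehat\Sigma$ be its finite MDP~\eqref{eq:abs}, and let Assumption~\ref{as:stab} hold. Take any $\kappa\in(\theta^2,1)$ and put $L=2\kappa/(\kappa-\theta^2)$.
\begin{enumerate}
\item[(i)] The function~\eqref{eq:S} is an SStF from $\widehat\Sigma$ to $\Sigma$ with this $\kappa$ and
\[
\bar X=0,\qquad\alpha(s)=as^2,\qquad\rho_{\rm ext}(s)=L\ell^2s^2,\qquad\psi=L(c+\ell d)^2.
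\]
\item[(ii)] If Assumption~\ref{as:lmi} also holds and $\kappa$ is taken in the nonempty interval $(\theta^2,1-\bar\kappa)$, then the same is true with the matrix $\bar X$ of that assumption and with $\kappa+\bar\kappa$ as the coefficient of $S$ in~\eqref{eq:decay}.
\end{enumerate}
\end{theorem}

When every $\bar X_i$ vanishes, condition~\eqref{eq:net} reads $0\preceq0$. The two theorems therefore give the following.

\begin{corollary}\label{cor}
Let each pair $\Sigma_i,\widehat\Sigma_i$ satisfy the hypotheses of Theorem~\ref{thm:main}(i), and let~\eqref{eq:match} hold. Then $\sum_i\mu_iS_i$ is an SSF between the interconnections for all $\mu_i>0$, with no further condition on $M$.
\end{corollary}

The rest of this section compares constants and is not needed for the results above. After their theorem, Nejati and Zamani display the same $\alpha$ together with
\begin{equation}\label{eq:printed}
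\begin{aligned}
\kappa^*&=\bar\kappa+e^{-\tilde\kappa\tau},\qquad \rho_{\rm ext}^*(s)=\gamma(r_0s),\\
\psi^*&=e^{-\bar\kappa\tau}\tau\big(|G|^2+\pi|\bb|^2\big)+\gamma(r_1\delta)\\
&\qquad+\gamma\Big(r_2\sqrt{\Tr(\tilde R^T\tilde R)}\Big)+\gamma\big(r_3\|\tilde D\|\,\|\hat w\|\big).
\end{aligned}
\end{equation}
The factors $r_j>1$ depend on three free parameters, and $r_1=2$ is allowed. We read $\|\hat w\|$ as its maximum over $\hat W$, so that $\psi^*$ is a constant. Their derivation has $e^{-\tilde\kappa\tau}$ in place of $e^{-\bar\kappa\tau}$ in $\psi^*$; what we say applies to both versions. Neither $\kappa^*$ nor $\psi^*$ is valid in general (Section~\ref{sec:case}), but bounds in terms of $\gamma$ remain available.

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{as:gamma} hold and let $\hat X\subseteq X$.
\begin{enumerate}
\item[(a)] If the solution under the interface~\eqref{eq:new} stays in $X$, then both parts of the theorem hold with $\rho_{\rm ext}=\gamma$ and $\psi=Lc^2+\gamma(d)$.
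\item[(b)] If $B$ has rank $n$ and $P\hat X\subseteq X$, then for every $g\ge\tilde\kappa/2$ both parts hold with $\kappa=\theta^2$, $\rho_{\rm ext}=\gamma$ and $\psi=|G|^2/(2g)+\gamma(d)$. These two conditions are automatic when $P=I$.
\end{enumerate}
\end{proposition}

In~\cite{NZ20}, solutions take values in $X$ by definition. Since $\gamma$ is subadditive, $\gamma(d)$ is at most the sum of the three $\gamma$-terms in $\psi^*$. So for $P=I$, part~(b) with $g$ large gives all the constants~\eqref{eq:printed}.

\begin{remark}
The interface in~\cite{NZ20} is
\begin{equation}\label{eq:old}
\nu(t)=K(\xi(t)-P\hat x)-Q\hat x-Hw(t)+(x-P\hat x)+H(w-\hat w).
\end{equation}
Ours consists of its first three terms. The remaining ones can destroy contraction. In the scalar case $A=D=G=\bb=0$, $B=P=1$, $K=-\frac12$, the law~\eqref{eq:old} multiplies the error by $2-e^{-\tau/2}>1$ over one period. Two steps in the derivation of~\eqref{eq:printed} also need correction. Young's inequality produces a term $3S/\pi$ that is dropped there. Moreover, $\dot y\le-\tilde\kappa y+h$ yields the offset $(1-e^{-\tilde\kappa\tau})h/\tilde\kappa$ at time $\tau$, rather than $\tau e^{-\tilde\kappa\tau}h$.
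\end{remark}

\section{Case Study}\label{sec:case}

{\bf A network of rooms.} Consider the temperature model of~\cite{NZ20} without its bilinear term, which lies outside the class~\eqref{eq:sys}. Each room has
\[
A=-0.105,\quad B=0.5,\quad D=0.05,\quad\bb=-0.005,\quad G=0.5,\quad C_1=C_2=1.
\]
Take $P=\Mb=1$, $Q=-0.21$, $H=0.1$ and $K=-199.79$, so that $\tilde\kappa=200$. Let $\tau=0.1$, $\tilde D=\tilde R=0$ and $\kappa=\frac12$. Then $L<2.001$ and $c<0.0355$, and Theorem~\ref{thm:main} gives
\[
\EE_kS(\xi^+,\hat\xi^+)\le\tfrac12S(x,\hat x)+2.001\,\hat\nu^2+2.001\,(0.0355+\delta)^2.
\]
By Corollary~\ref{cor}, these inequalities add up over any number of rooms and any well-posed coupling. For $\delta=0$ the constant is about $2.5\times10^{-3}$. With this interface it cannot be less than the conditional variance of $\xi^+$, which is about $1.25\times10^{-3}$.

\smallskip
{\bf A counterexample to~\eqref{eq:printed}.} Let $X=[-1,1]\times\R$, $\tau=10$, $p=1$, $D=0$, and
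\[
A=\diag(0,-1),\quad B=P=\diag(1,0),\quad G=\bb=C_2^T=[0;1],\quad C_1=\Mb=I.
\]
Grid $[-1,1]^2$ with $\delta\le0.1$, take $\tilde D=\tilde R=0$, and let $\hat X,\hat U,\hat W,W$ contain the origin. Assumption~\ref{as:gamma} holds with $\gamma(s)=4s$. Assumption~\ref{as:stab} holds with $K=-I$, $Q=0$, $H=0$ and $\tilde\kappa=2$. Assumption~\ref{as:lmi} holds with $\pi=1$, $\bar\kappa=\frac12$ and $\bar X=\diag(0,-\frac12)$, because~\eqref{eq:lmi} reduces to $10e^{-20}\le\frac12$.

Start from $x=[0;u]$ with $\hat x,\hat\nu,w,\hat w$ all zero. The input does not affect the second coordinate of $\xi$, so under every interface
\[
\EE_kS(\xi^+,\hat\xi^+)\ge\EE_k(\xi_2^+)^2=(e^{-10}u+1-e^{-10})^2+\tfrac12(1-e^{-20}).
\]
With $\kappa^*$ and this $\bar X$, the right side of~\eqref{eq:decay} equals $e^{-20}u^2+\psi$. Hence~\eqref{eq:decay} fails as $u\to\infty$, whatever $\psi$ is. Theorem~\ref{thm:main}(ii) allows every coefficient in $(\kappa^*,1)$, so that range cannot be enlarged in general. At $u=0$, inequality~\eqref{eq:decay} forces $\psi>1.4$ for every $\kappa$ and $\bar X$. With $r_1=2$, however, $\psi^*\le20e^{-5}+0.8<1$.

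\section{Discussion}
For stabilizable affine systems satisfying the matching conditions, the storage inequality follows from the explicit solution of the error equation. Neither a bounded state set nor a dissipativity inequality is required. The reason is that the interface cancels the coupling. This relies, here as in~\cite{NZ20}, on unconstrained inputs and continuous measurement of the internal input. The argument does not address saturated inputs, sample-and-hold inputs or unmatched coupling.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $y$ stack the vectors $h_{2i}(x_i)-\hat h_{2i}(\hat x_i)$. By~\eqref{eq:match}, the abstract internal inputs are admissible and the differences $w_i-\hat w_i$ stack to $My$. So $\sum_i\mu_i\mathsf s_i=[My;y]^T\bar X_{cmp}[My;y]\le0$ by~\eqref{eq:net}. Run each subsystem with its own interface and add the inequalities~\eqref{eq:decay} with weights $\mu_i$. Since $\|\hat\nu_i\|\le\|\hat\nu\|$, this gives~\eqref{eq:decay} for $V$, without supply rate, with
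\[
\kappa=\max_i\kappa_i,\qquad\rho_{\rm ext}=\sum_i\mu_i\rho_{{\rm ext}\,i},\qquad\psi=\sum_i\mu_i\psi_i.
\]
If the external output error has norm $s$, one of its $N$ blocks has norm at least $s/\sqrt N$. Hence~\eqref{eq:lower} holds for $V$ with $\alpha(s)=\min_i\mu_i\alpha_i(s/\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inequality~\eqref{eq:lower} is the definition of $a$, applied to $v=x-P\hat x$. For~\eqref{eq:decay}, measure time from $k\tau$, put $F=A+BK$, and use the interface
\begin{equation}\label{eq:new}
\nu(t)=K(\xi(t)-P\hat x)-Q\hat x-Hw(t).
\end{equation}
By~\eqref{eq:matching}, the error $z=\xi-P\hat x$ satisfies $\dd z=(Fz+\bb)\,\dd t+G\,\dd\WW_t$. Therefore
\begin{equation}\label{eq:identity}
\xi^+-P\hat\xi^+=e^{F\tau}(x-P\hat x)+\int_0^\tau\! e^{Ft}\bb\,\dd t+\int_0^\tau\! e^{F(\tau-t)}G\,\dd\WW_t-P(\hat\xi^+-\hat x).
\end{equation}
By~\eqref{eq:lyap}, $e^{\tilde\kappa t}|e^{Ft}v|^2$ has nonpositive derivative, so $|e^{Ft}v|\le e^{-\tilde\kappa t/2}|v|$ for $t\ge0$. Now take the norm $(\EE_k|\cdot|^2)^{1/2}$ in~\eqref{eq:identity}. The first term contributes at most $\theta\sqrt{S(x,\hat x)}$. The two integrals contribute at most
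\[
|\bb|\int_0^\tau e^{-\tilde\kappa t/2}\,\dd t+|G|\Big(\int_0^\tau e^{-\tilde\kappa t}\,\dd t\Big)^{1/2}=c,
\]
where It\^o's isometry is used for the second. The last term contributes at most $\ell(\|\hat\nu\|+d)$, by~\eqref{eq:jump}. Thus
\begin{align*}
\EE_kS(\xi^+,\hat\xi^+)&\le\Big(\theta\sqrt{S(x,\hat x)}+\ell\|\hat\nu\|+(c+\ell d)\Big)^2\\
&\le\kappa S(x,\hat x)+L\ell^2\|\hat\nu\|^2+L(c+\ell d)^2,
\end{align*}
by the Cauchy--Schwarz inequality and $\theta^2/\kappa+1/L+1/L=1$. This proves~(i).

For~(ii), the left side of~\eqref{eq:lmi} is positive semidefinite, and hence so is the right side. Evaluating the latter at $[x-P\hat x;w-\hat w]$ gives $0\le\bar\kappa S(x,\hat x)+\mathsf s$. Add this to the inequality just proved.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Under either interface used below, $\xi^+$ is a function of $x$, $\hat x$ and the Brownian increments, so it is conditionally independent of $\hat\xi^+$. Suppose that $\bar x:=\EE_k\xi^+$ lies in the closed convex hull of $X$. The map $y\mapsto S(y,\hat\xi^+)-S(y,\hat x)$ is affine, so Assumption~\ref{as:gamma} extends to $y=\bar x$, and
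\begin{align*}
\EE_kS(\xi^+,\hat\xi^+)-\EE_kS(\xi^+,\hat x)&=\EE_k\big[S(\bar x,\hat\xi^+)-S(\bar x,\hat x)\big]\\
&\le\EE_k\gamma(\|\hat\xi^+-\hat x\|)\le\gamma(\|\hat\nu\|)+\gamma(d).
\end{align*}
The last step uses Jensen's inequality, \eqref{eq:jump} and subadditivity of $\gamma$. It remains to locate $\bar x$ and to bound $\EE_kS(\xi^+,\hat x)$.

In case~(a), $\xi^+\in X$, so $\bar x$ lies in the closed convex hull. The preceding proof, with the last term of~\eqref{eq:identity} omitted, gives $\EE_kS(\xi^+,\hat x)\le\kappa S(x,\hat x)+Lc^2$.

In case~(b), use a right inverse of $B$ to choose $\nu(t)$ so that the drift in~\eqref{eq:sys} equals $-g(\xi(t)-P\hat x)$. Then $\bar x=e^{-g\tau}x+(1-e^{-g\tau})P\hat x$ is a convex combination of points of $X$, and
\[
\EE_kS(\xi^+,\hat x)=e^{-2g\tau}S(x,\hat x)+\frac{1-e^{-2g\tau}}{2g}|G|^2\le\theta^2S(x,\hat x)+\frac{|G|^2}{2g}.
\]

In both cases, part~(ii) follows by adding $0\le\bar\kappa S(x,\hat x)+\mathsf s$ as before. Finally, if $P=I$, then $B(Q+K)=A+BK$ is invertible by~\eqref{eq:lyap}. So $B$ has rank $n$, and $P\hat X=\hat X\subseteq X$.
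\end{proof}

\end{document}
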